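# Same Spectrum, Different Detection Boundaries: Regression Specification Testing against Rough Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sang, Lin and Zhu (2026) show that a spectral regularized specification test detects squared $L^2$ departures of order $n^{-4r/(4r+s)}$ over a bounded source ball of smoothness $r$, when the kernel has bounded eigenfunctions and eigenvalues of order $k^{-1/s}$. For $r<s/4$ their lower bound is $n^{-1/2}$, and they leave optimality open. We show that the answer is not determined by $r$ and $s$. We work with a known covariate distribution and with noise restricted only by conditional moment bounds. By permuting the frequencies of the periodic Sobolev kernel, we obtain every exponent strictly between the two bounds as an exact minimax exponent. The best lower bound valid for all kernels is $(\log n/n)^{1/2}$, and it is attained. Further permutations, which encode interactions of order $q\ge2$, have boundary $(\sqrt{\log n}/n)^{2/(q+3)}$ when $r<s/(2q+2)$. On part of that range, for the null hypothesis of no effect, a low-degree lower bound matches the spectral rate although that rate is not minimax.

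## 1 Introduction

A specification test for a parametric regression model is judged by the smallest departures it can detect. For kernel tests, this size is usually expressed through the decay of the kernel eigenvalues and the smoothness of the departure (Balasubramanian et al., 2021; Hagrass et al., 2024). We ask whether these two quantities still determine it when the departure is rough.

Consider $n$ independent copies of $(X,Y)$, where $X\sim P_X$, $m(X)=\mathbb E(Y\mid X)$ and $e=Y-m(X)$. The null hypothesis $H_0$ states that $m=g(\cdot,\theta)$ for some $\theta\in\Theta\subset\mathbb R^d$. Let $\theta^\star$ be the population least-squares parameter and put $f=m-g(\cdot,\theta^\star)$. Let $\mathcal L$ be the integral operator on $L^2(P_X)$ of a kernel $K$, with eigenvalues of order $k^{-1/s}$, $0<s<1$. Sang, Lin and Zhu (2026), henceforth SLZ, study the alternatives

$$
H_1(\Delta_n):\quad f\in\mathcal F_{r,B},\ \ \|f\|^2\ge\Delta_n,
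\qquad
\mathcal F_{r,B}=\{f:\|\mathcal L^{-r}f\|\le1,\ \|f\|_\infty\le B\}.
\tag{1.1}
$$

Given enough auxiliary covariates, their spectral regularized moment restriction (SRMR) test is uniformly consistent when $\Delta_n\gg n^{-4r/(4r+s)}$. They prove that this is optimal for $r\ge s/4$. For $r<s/4$ they obtain the lower bound $n^{-1/2}$ and leave the gap open.

Their lower bound uses standard normal noise. When the variance is known, comparing it with the mean squared residual attains $n^{-1/2}$ without any smoothness (see Guerre and Lavergne, 2002). The SRMR test, however, is designed for unknown heteroskedastic noise, where that comparison is unavailable. We study the gap in this larger model. The effect of an unknown variance is familiar from linear regression (Ingster et al., 2010).

The answer turns on the constraint $\|f\|_\infty\le B$. For some sets of frequencies, boundedness forces the Fourier coefficients to be nearly sparse. This is a classical theme, going back to Sidon (1927), Littlewood (1930) and Bohnenblust and Hille (1931). Eskenazis and Ivanisvili (2022) used it to learn bounded polynomials from few examples; see also Eskenazis et al. (2023).

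The closest testing results assume sparsity outright and work with Gaussian noise. They concern sparse additive signals (Ingster and Lepski, 2003; Gayraud and Ingster, 2012; Kotekal and Gao, 2023) and sparse submatrices (Butucea and Ingster, 2013). Our priors follow their pattern. Here the sparsity level is produced by (1.1) and changes with $\Delta_n$. The priors must also be uniformly bounded, and the tests cannot use chi-squared tails.

### 1.1 Contributions and Overview

All results take $P_X$ as known and use the model assumptions of SLZ, with a noise variance that is not known exactly. They are restated in Section 3.

• **Every intermediate exponent.** For $r<s/4$, we construct kernels that have the eigenvalues and the eigenbasis of the periodic Sobolev kernel, and whose boundaries realize every exponent in $(4r/(4r+s),\,1/2)$ (Theorem 1).

• **The two extremes.** For $r<s/4$, no kernel admits a boundary below $(\log n/n)^{1/2}$, and one kernel attains it. Hölder kernels on bounded domains have boundary $n^{-4r/(4r+s)}$ (Theorem 2). When testing for no effect, SRMR does not improve on the latter rate for any kernel (Proposition 2).

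• **Interactions and a low-degree barrier.** For kernels that encode interactions of order $q\ge2$, we find the boundary for every $r>0$, including its logarithmic factor (Theorem 3). For $s/(4q)<r<s/(2q+2)$ and the no-effect null, the SRMR rate is not minimax, yet statistics of low order cannot improve it in the sense of Theorem 4.

Section 2 constructs the kernels and statistics. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–C.

### 1.2 Notation

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$, and $\|\cdot\|_2$ is the Euclidean norm. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $[p]=\{1,\dots,p\}$. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the alternative. The letter $\zeta$ denotes independent uniform signs. We put

$$\beta=\frac{s}{2r}.$$

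The SRMR rate is then $n^{-2/(2+\beta)}$, and $r<s/4$ means $\beta>2$.

## 2 Rearranged Sobolev Kernels and Test Statistics

### 2.1 Kernel Construction

Let $P_X$ be uniform on $[0,1]$. For a permutation $\omega$ of the positive integers, define

$$
K_\omega(x,x')=1+2\sum_{k\ge1}k^{-1/s}\cos\{2\pi\omega(k)(x-x')\}.
$$

The identity permutation gives the periodic Sobolev kernel. Every $K_\omega$ is continuous and stationary, with the same eigenvalues and the same trigonometric eigenbasis. In terms of Fourier coefficients,

$$
\|\mathcal L^{-r}f\|^2=|\hat f(0)|^2+2\sum_{k\ge1}k^{1/\beta}|\hat f(\omega(k))|^2.
\tag{2.1}
$$

We choose $\omega$ so that one covariate imitates infinitely many. Let $z_1,z_2,\dots$ be variables on the complex unit circle. Let $\chi_1,\chi_2,\dots$ be distinct nonconstant monomials in which $z_v$ always has degree at most some integer $\kappa_v\ge1$. Set

$$b_1=2,\qquad b_{v+1}=2^{v+5}\kappa_vb_v .$$

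The substitution $z_v=e^{2\pi\mathrm ib_vx}$ turns $\chi_i$ into $e^{2\pi\mathrm i\nu_ix}$. The $\nu_i$ are even, and they are distinct because mixed-radix expansions are unique.

Let $\omega$ list $\nu_1,\nu_2,\dots$ at the positions that are not powers of two. It lists all other positive integers at positions $1,2,4,\dots$. Then $\nu_i$ has a position between $i$ and $3i$. Write $a_i=\sqrt2\,\hat f(\nu_i)$, so that $|a_i|^2$ is the energy of $f$ at that frequency.

**Example 1 (Additive kernel $K^{\rm add}_\gamma$, $0<\gamma<1$).** Index the variables by pairs $v=(j,l)$ of positive integers. Block $v$ consists of $z_v,z_v^2,\dots,z_v^{2^l}$ and has weight $w_v=j2^{l/\gamma}$. List the monomials by nondecreasing weight. For $t\ge2^{1/\gamma}$, the number with weight at most $t$ is $\sum_l2^l\lfloor t2^{-l/\gamma}\rfloor\asymp t$. Hence block $v$ occupies positions of order $w_v$.

**Example 2 (Interaction kernel $K^{\rm int}_q$, $q\ge1$).** Index the variables by $(l,j)$ with $l\in[q]$ and $j\ge1$. Use the monomials $z_{1,j_1}\cdots z_{q,j_q}$, indexed by $\mathbf j=(j_1,\dots,j_q)$ and listed by nondecreasing $\max_lj_l$. The first $p^q$ of them correspond to $[p]^q$.

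These kernels do not depend on $n$, $r$ or $B$, and we always use them with the uniform design. The next proposition describes the sparsity they create.

**Proposition 1.** *For each of these kernels and all $r,B>0$, there is a constant $C_0$ such that the following holds for every $f\in\mathcal F_{r,B}$.*

*(i) For $K_\gamma^{\rm add}$, the block energies $\eta_v=\sum_{i\in\text{block }v}|a_i|^2$ satisfy $\sum_v\eta_v^{1/2}\le C_0$.*

*(ii) For $K_q^{\rm int}$ and each $l\in[q]$, the slice energies $\eta_{l,j}=\sum_{\mathbf j:\,j_l=j}|a_{\mathbf j}|^2$ satisfy $\sum_j\eta_{l,j}^{1/2}\le C_0$.*

*In any subcollection of one of these sequences, the terms other than the $k$ largest sum to at most $C_0^2/k$.*

### 2.2 Test Statistics

Compute $\hat\theta$ from the first half of the sample. Let $M_J$ be the gradient envelope in Assumption 1 below, and put $\delta_n=(\log\log n/n)^{1/2}$. On the second half, form

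$$\tilde Y_i=\{Y_i-g(X_i,\hat\theta)\}\,\mathbf 1\{M_J(X_i)\le1/\delta_n\}.$$

For a subspace $V$ with finite orthonormal basis $\{\varphi_a\}$ and a subsample $I$, let

$$\hat h_V=\sum_a\Big\{\frac1{|I|}\sum_{i\in I}\tilde Y_i\varphi_a(X_i)\Big\}\varphi_a .$$

**Power-sum statistic.** Take finitely many mutually orthogonal subspaces $V_v$ and an integer $u\ge1$. Split the second half into $2u$ equal subsamples, indicated by superscripts, and set

$$T_{\rm ps}=\sum_v\prod_{i=1}^u\big\langle\hat h_{V_v}^{(2i-1)},\hat h_{V_v}^{(2i)}\big\rangle .$$

This estimates $\sum_v\|\Pi_{V_v}f\|^{2u}$. Large $u$ favors concentrated signals, and no knowledge of the noise law is needed to center it.

**Scan statistic.** Take a family $\mathcal V$ of at most $e^x$ subspaces, and split the second half in two. From the first part compute $\varphi_V=\hat h_V/\|\hat h_V\|$, with $0/0=0$. Divide the second part into $\lceil16x\rceil$ equal groups. Let $\hat t_V$ be the median of the group means of $\tilde Y\varphi_V(X)$, and set

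$$T_{\rm sc}=\max_{V\in\mathcal V}\hat t_V .$$

This combines testing over many subspaces (Baraud et al., 2003) with the median of means (Nemirovsky and Yudin, 1983).

## 3 Detection Boundaries

We first list the assumptions.

**Assumption 1 (Parametric family).** The set $\Theta$ is convex, and $g(x,\cdot)$ is twice continuously differentiable near $\Theta$. Uniformly in $\theta$, its gradient and Hessian have norms at most $M_J\in L^2(P_X)$ and $M_H\in L^1(P_X)$. For some $\theta_0\in\Theta$:

- $g(\cdot,\theta_0)\in L^2(P_X)$;
- the partial derivatives $\dot g_1,\dots,\dot g_d$ at $\theta_0$ are linearly independent in $L^2(P_X)$;
- $\|g(\cdot,\theta)-g(\cdot,\theta_0)\|$ is bounded away from zero outside each neighborhood of $\theta_0$.

**Assumption 2 (Noise).** For constants $0<c_e<C_e$, we have $c_e\le\mathbb E(e^2\mid X)\le C_e$ and $\mathbb E(e^4\mid X)\le C_e^2$. The noise law is otherwise unrestricted.

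Thus $H_1(\Delta_n)$ consists of all laws with marginal $P_X$ that satisfy Assumption 2, have a unique $\theta^\star$, and satisfy (1.1).

**Assumption 3 (Parameter estimation).** An estimator $\hat\theta\in\Theta$ satisfies $\sqrt n\|\hat\theta-\theta^\star\|_2=O_p(1)$ under each null law, and uniformly over laws with $f\in\mathcal F_{r,B}$.

Only the upper bounds use Assumption 3. It holds for linear least squares (SLZ, Example 4).

**Assumption 4 (Kernel).** The kernel is bounded, continuous and positive semidefinite. Its eigenfunctions $\phi_k$ form an orthonormal basis of $L^2(P_X)$ with $\sup_k\|\phi_k\|_\infty<\infty$, and its eigenvalues are of order $k^{-1/s}$.

Every $K_\omega$ satisfies Assumption 4.

Fix $\alpha\in(0,1)$ and $B>0$. Call a test *valid* if it has asymptotic level at most $\alpha$ under each fixed null law. We call $\rho_n$ a *lower boundary* if, whenever $\Delta_n=o(\rho_n)$, every valid test $T_n$ satisfies

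$$\liminf_{n\to\infty}\sup_{H_1(\Delta_n)}\mathbb P(T_n=0)\ge1-\alpha. \tag{3.1}$$

It is the *detection boundary* if also, for each $\Delta_n\gg\rho_n$, some valid test makes this supremum tend to zero.

As in Theorem 3 of SLZ, $P_X$ is fixed and tests may depend on it and on the alternative class. Auxiliary covariates then act only as external randomization, so our lower bounds hold for any auxiliary sample size.

### 3.1 The Range of Minimax Rates

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $0<\gamma<1$ and $0<r<s/4$. The detection boundary for $K_\gamma^{\rm add}$ is*

$$\rho_n=n^{-4r/\{8r+\gamma(s-4r)\}} .$$

As $\gamma$ runs from $0$ to $1$, the exponent runs from $1/2$ to $4r/(4r+s)$. The entire gap left by SLZ is therefore filled by kernels that differ only in which frequency receives which eigenvalue. The next theorem identifies the endpoints.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $0<r<s/4$.*

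*(i) The sequence $(\log n/n)^{1/2}$ is a lower boundary for every kernel. It is the detection boundary for $K_1^{\rm int}$.*

*(ii) Suppose that, for some $C$ and all $\epsilon\in(0,1)$, the functions $K(x,\cdot)$ can be covered by $C\epsilon^{-C}$ balls of radius $\epsilon$ in the reproducing kernel norm. Then the detection boundary is $n^{-4r/(4r+s)}$.*

The condition in (ii) holds for every Hölder continuous kernel on a bounded Euclidean domain. This includes the periodic Sobolev and Brownian bridge kernels, for which SRMR is thus optimal in the rough range too.

To conclude that SRMR is suboptimal for the other kernels, we need a lower bound for that test itself. Let $\hat L$ be the empirical integral operator of $N$ independent auxiliary covariates, whose density relative to $P_X$ is bounded above and away from zero. Put $A(x,x')=\langle K(x,\cdot),(\hat L+\lambda I)^{-1}K(x',\cdot)\rangle_K$, using the reproducing kernel inner product. With fitted residuals $\hat\epsilon_i$, define

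$$
\hat\eta=\frac{\sum_{i\ne j}A(X_i,X_j)\hat\epsilon_i\hat\epsilon_j}{n(n-1)},\qquad
\hat v^2=\frac{\sum_{i\ne j}A(X_i,X_j)^2\hat\epsilon_i^2\hat\epsilon_j^2}{n(n-1)}.
$$

SRMR rejects when $n\hat\eta/(\sqrt2\,\hat v)$ exceeds the standard normal $(1-\alpha)$-quantile.

**Proposition 2.** *Let $g(x,\theta)=\theta\in\mathbb R$ and $\hat\theta=\bar Y$, and suppose that Assumptions 2 and 4 hold. Let $\lambda\to0$, $n\lambda^{s/2}\to\infty$ and $N\lambda^s/\log(1/\lambda)\to\infty$. If $\Delta_n=o(n^{-4r/(4r+s)})$, then SRMR satisfies (3.1).*

These are the tuning conditions under which SLZ establish normal calibration. For the kernels of Theorem 1, SRMR therefore loses a power of $n$ under every such tuning, however large $N$ is.

### 3.2 Interactions and Statistics of Low Order

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $q\ge2$. The detection boundary for $K_q^{\rm int}$ is*

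$$
\rho_n=\begin{cases}
n^{-4r/(4r+s)},& r\ge s/(2q+2),\\[1mm]
(\sqrt{\log n}/n)^{2/(q+3)},&0<r<s/(2q+2).
\end{cases}
$$

The smoothness at which the SRMR rate stops being optimal thus also depends on the kernel. The faster rate is attained by scanning exponentially many subspaces, so it is natural to ask what simpler statistics can do.

A statistic has *order at most $D$* if it is a sum of square-integrable terms, each depending on at most $D$ labeled observations. This is the samplewise degree of Brennan et al. (2021), with no restriction within an observation. For example, $\hat\eta$ in Proposition 2 has order at most four, given the auxiliary sample.

**Theorem 4.** *Let $g(x,\theta)=\theta\in\mathbb R$, and suppose that Assumption 2 holds. Consider $K_q^{\rm int}$ with $q\ge2$ and $0<r<s/(2q+2)$.*

*(i) Let $D_n\ge1$ and suppose that*

$$\Delta_n=o\Big(\min\big\{n^{-4r/(4r+s)},\ (n^2D_n^q)^{-1/(2q+2)}\big\}\Big).$$

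*There are a fixed null law and a mixture of laws in $H_1(\Delta_n)$, with expectations $\mathbb E_0$ and $\mathbb E_1$, such that*

$$|\mathbb E_1T-\mathbb E_0T|\le o(1)\,(\operatorname{Var}_0T)^{1/2}$$

*uniformly over statistics $T$ of order at most $D_n$.*

*(ii) If $\Delta_n\gg(\log n/n)^{1/(q+1)}$, there is a valid and uniformly consistent test that uses polynomially many arithmetic operations and eigenfunction evaluations.*

For $s/(4q)<r<s/(2q+2)$, the minimum in (i) is the SRMR rate, even when $D_n$ is a small power of $n$. For $r\le s/(4q)$ and $D_n=n^{o(1)}$, the two parts match up to a factor $n^{o(1)}$.

**Remark 1.** Bounds such as (i) are commonly read as evidence of computational hardness (Kunisky et al., 2019). Dhawan et al. (2023) find a related gap for dense subhypergraphs. We do not claim a lower bound for all polynomial-time tests.

## 4 Concluding Remarks

For rough alternatives and unknown noise, we have determined how far the two bounds of SLZ can be improved under their kernel assumption. The upper bound cannot be improved uniformly over kernels. The lower bound can be improved by exactly $\sqrt{\log n}$. Individual kernels realize every exponent in between.

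Our tests use the design distribution and the parameters of the alternative class, and we have not studied adaptation. The rearranged kernels are irregular as functions of one variable, which Theorem 2(ii) shows to be unavoidable. The additive and interaction structures that they encode are, however, standard with many covariates. A formula for the boundary of an arbitrary kernel is not given here.

## Appendix A. Error Analysis of the Two Statistics

Assumptions 1–3 hold throughout this appendix. A test *detects* a set of alternatives with $f\in\mathcal F_{r,B}$ if its Type I error under each null law and its worst Type II error over the set both tend to zero. We first remove the effect of parameter estimation.

**Lemma 1.** *Condition on the first half of the sample, and put $h=\mathbb E(\tilde Y\mid X=\cdot)$. With probability tending to one, under each null law and uniformly over alternatives,*

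$$\mathbb E(\tilde Y^2\mid X)\le C_e+(B+1)^2,\qquad\|h-f\|\lesssim\delta_n .$$

*Proof.* By Assumption 3, we may suppose that $\|\hat\theta-\theta^\star\|_2\le\delta_n$. Then $|g(\cdot,\hat\theta)-g(\cdot,\theta^\star)|\le\delta_nM_J$. The indicator in $\tilde Y$ gives $|h|\le B+1$, and the first bound follows. By Markov's inequality,

$$\|h-f\|\le\delta_n\|M_J\|+B\,P_X(M_J>1/\delta_n)^{1/2}\le(1+B)\|M_J\|\delta_n .\qquad\square$$

We work conditionally on this event. For a subsample of size of order $n$, the estimator $\hat h_V$ is unbiased for $\Pi_Vh$, and

$$\operatorname{Cov}(\hat h_V)\preceq\varsigma I,\qquad\varsigma\asymp1/n. \tag{A.1}$$

Indeed, $\operatorname{Var}\{\tilde Y\varphi(X)\}\lesssim\|\varphi\|^2$ for every $\varphi$.

**Lemma 2 (Power sums).** *Fix $u$ and let $D_v=\dim V_v$. Suppose that $\Lambda\gg\delta_n^2$ and $(n\Lambda)^{2u}\gg\sum_vD_v^u$. Then rejecting when $T_{\rm ps}>\Lambda^u/2$ detects the alternatives with $\sum_v\|\Pi_{V_v}f\|^{2u}\ge\Lambda^u$.*

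*Proof.* Put $h_v=\Pi_{V_v}h$. Then $\mathbb ET_{\rm ps}=\sum_v\|h_v\|^{2u}$. The $(2u)$-th root of this sum is a seminorm in $h$ bounded by $\|h\|$. By Lemma 1, the mean is therefore $o(\Lambda^u)$ under the null and at least $\{1-o(1)\}\Lambda^u$ under the alternatives.

The statistic is a multilinear form in $2u$ independent vectors of $\bigoplus_vV_v$. Let $\mathbf t$ be its coefficient tensor, and let $\mathbf h$ and $\Sigma$ be the common mean and covariance of the vectors. By (A.1),

$$\mathbb ET_{\rm ps}^2=\mathbf t^\top(\mathbf h\mathbf h^\top+\Sigma)^{\otimes2u}\mathbf t\le\mathbf t^\top(\mathbf h\mathbf h^\top+\varsigma I)^{\otimes2u}\mathbf t .$$

The right side is the second moment obtained when the vectors are $N(\mathbf h,\varsigma I)$. In that model the mean is unchanged and the summands indexed by $v$ are independent. Hence

$$\operatorname{Var}T_{\rm ps}\le\sum_v\Big\{\big(\|h_v\|^4+2\varsigma\|h_v\|^2+\varsigma^2D_v\big)^u-\|h_v\|^{4u}\Big\}.$$

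The expression in round brackets is at most $(\|h_v\|^2+\varsigma\sqrt{D_v})^2$. For every fixed $\epsilon>0$, it follows that

$$\operatorname{Var}T_{\rm ps}\le\epsilon\sum_v\|h_v\|^{4u}+C_\epsilon\varsigma^{2u}\sum_vD_v^u\le\epsilon(\mathbb ET_{\rm ps})^2+o(\Lambda^{2u}).$$

Apply Chebyshev's inequality and let $\epsilon\downarrow0$. $\square$

**Lemma 3 (Scanning).** *Suppose that $|\mathcal V|\le e^x$ with $x\ge\log n$, and that every $V\in\mathcal V$ has dimension at most $D$. Let $\Lambda\le1$ satisfy $n\Lambda\gg\sqrt{Dx}+x$. Then a test based on $T_{\rm sc}$ detects the alternatives with $\max_V\|\Pi_Vf\|^2\ge\Lambda$.*

*Proof.* The hypotheses give $x=o(n)$. Condition on the functions $\varphi_V$. By Chebyshev's inequality, for a suitable constant $C_1$, each group mean is within $C_1\sqrt{x/n}$ of $\langle h,\varphi_V\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-e^{-2x}$. Thus, with probability at least $1-e^{-x}$,

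$$\max_V|\hat t_V-\langle h,\varphi_V\rangle|\le C_1\sqrt{x/n}.$$

Reject when $T_{\rm sc}>2C_1\sqrt{x/n}$. Under the null, $\|h\|\lesssim\delta_n=o(\sqrt{x/n})$, so the Type I error tends to zero.

Under an alternative, some $V$ has $\eta:=\|\Pi_Vh\|^2\ge\Lambda/2$ for large $n$. By (A.1), $\langle h,\hat h_V\rangle$ has mean $\eta$ and variance at most $\varsigma\eta=o(\eta^2)$. Also $\mathbb E\|\hat h_V\|^2\le\eta+\varsigma D$. For any fixed $L$, with probability at least $1-L^{-2}-o(1)$,

$$\langle h,\varphi_V\rangle\ge\frac{\eta}{2L\sqrt{\eta+\varsigma D}}\gg\sqrt{x/n}.$$

The last step uses $n\eta\gg x$ and $n^2\eta^2\gg Dx$. Let $L\to\infty$. $\square$

## Appendix B. Proofs of the Main Results

Write $\Delta=\Delta_n$. The alternatives shrink as $\Delta$ grows. When proving that $\rho_n$ is a boundary, we may therefore assume $\rho_n/\log n\le\Delta\le\rho_n\log n$. In particular, $\log(1/\Delta)\asymp\log n$ and $n\Delta\to\infty$.

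**A common step for the upper bounds.** For a rearranged kernel, put $M=\lceil(8/\Delta)^\beta\rceil$. Let $V_0$ be spanned by the constant and the sines and cosines at frequencies $\omega(2^j)$ with $2^j\le M$. By (2.1), the energy at positions beyond $M$ is at most $\Delta/8$. Under $H_1(\Delta)$, therefore,

$$\|\Pi_{V_0}f\|^2+\sum_{i\le M}|a_i|^2\ge\tfrac78\Delta,\qquad\dim V_0\lesssim\log n. \tag{B.1}$$

Likewise, for any kernel under Assumption 4, the first $O(\Delta^{-\beta})$ eigenfunctions carry energy at least $\Delta/2$. Lemma 2, with $u=1$ and this single subspace, recovers the upper rate of SLZ:

$$H_1(\Delta)\text{ is detectable if }n^2\Delta^{2+\beta}\to\infty. \tag{B.2}$$

**A common step for the lower bounds.** Fix $\tau>0$ with $c_e<\tau^2<C_e$. For $\|f\|_\infty<\tau$, let $Q_f$ be the law under which

$$X\sim P_X,\qquad Y=g(X,\theta_0)+\tau\varepsilon,\qquad\varepsilon\in\{-1,1\},\qquad\mathbb E(\varepsilon\mid X)=f(X)/\tau .$$

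Then $Q_0$ is a fixed null law and $dQ_f/dQ_0=1+\varepsilon f(X)/\tau$. The noise has conditional variance $\tau^2-f^2$ and is bounded by $\tau+\|f\|_\infty$. Thus Assumption 2 holds when $\|f\|_\infty$ is small.

We use one fact from SLZ (Lemma 5 and Part 1-(ii) of the proof of their Theorem 2). Under Assumption 1, suppose that $m=g(\cdot,\theta_0)+f$, that $f$ is orthogonal to $\dot g_1,\dots,\dot g_d$, and that $\|f\|_\infty$ is below a fixed positive constant. Then $\theta_0$ is the unique least-squares parameter. Choose $0<B_0\le\min(B,\tau/2)$ so that $\|f\|_\infty\le B_0$ is small enough both for this fact and for Assumption 2.

Call a sequence of finitely supported priors *admissible* if, with probability tending to one,

$$\|f\|^2\ge2\Delta,\qquad\|\mathcal L^{-r}f\|\le\tfrac12,\qquad\|f\|_\infty\le B_0/2. \tag{B.3}$$

**Lemma 4.** *Suppose that Assumptions 1, 2 and 4 hold and $n\Delta\to\infty$. Let $f,f'$ be independent draws from an admissible prior. If*

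$$\mathcal E:=\mathbb E\exp\{n\langle f,f'\rangle/\tau^2\}\le1+o(1),$$

*then every valid test satisfies (3.1).*

*Proof.* Condition the prior on (B.3). This multiplies $\mathcal E$ by at most $1+o(1)$. The chi-squared divergence of $\mathbb E_fQ_f^{\otimes n}$ from $Q_0^{\otimes n}$ is

$$\mathbb E\Big(1+\frac{\langle f,f'\rangle}{\tau^2}\Big)^n-1=\sum_{j=1}^n\binom nj\tau^{-2j}\,\mathbb E\langle f,f'\rangle^j, \tag{B.4}$$

and it tends to zero because $1+t\le e^t$.

It remains to make $f$ orthogonal to the gradient. Every term in (B.4) is nonnegative, since $\mathbb E\langle f,f'\rangle^j=\|\mathbb Ef^{\otimes j}\|^2$. The term $j=2$ gives $\|\mathbb Ef\otimes f\|=o(1/n)$. Hence $\mathbb E\langle f,\dot g_a\rangle^2=o(1/n)$ for each $a\in[d]$.

The $\dot g_a$ are linearly independent, and finite combinations of eigenfunctions are dense. We can therefore fix such combinations $\xi_1,\dots,\xi_d$ with $\langle\xi_a,\dot g_{a'}\rangle=\mathbf 1\{a=a'\}$. Put

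$$\tilde f=f-\sum_a\langle f,\dot g_a\rangle\xi_a .$$

This function is orthogonal to every $\dot g_a$. With prior probability tending to one, $\tilde f-f$ is $o(n^{-1/2})$ in each of the three norms in (B.3). On that event, $Q_{\tilde f}\in H_1(\Delta)$ and

$$\chi^2(Q_{\tilde f}\,\|\,Q_f)\lesssim\|\tilde f-f\|^2=o(1/n).$$

So a mixture of $n$-fold products of laws in $H_1(\Delta)$ approaches $Q_0^{\otimes n}$ in total variation. This gives (3.1). $\square$

Several priors use a random support. Divide $[kR]$ into $k$ groups of size $R$, and let $S$ contain one uniformly chosen element of each group. We call $S$ a *$(k,R)$-support*. For an independent copy $S'$, the overlap $W=|S\cap S'|$ is binomial with $k$ trials and mean $\mu=k/R$. Thus, for $t\ge0$,

$$\mathbb Ee^{tW}\le\exp\{\mu(e^t-1)\}. \tag{B.5}$$

Below, $c>0$ is a sufficiently small constant.

### B.1 Proof of Theorem 1

Put $H=\Delta^{-\gamma(\beta-2)}$, which grows as a power of $n$. The claimed boundary is $\rho_n=n^{-2/\{4+\gamma(\beta-2)\}}$. We must therefore prove detection when $n^2\Delta^4/H\to\infty$, and (3.1) when $n^2\Delta^4/H\to0$.

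*Step 1. Detection in the large blocks.* The frequencies $\nu_i$ in (B.1) belong to blocks of weight at most $CM$. At level $l$ there are at most $CM2^{-l/\gamma}$ such blocks, each of real dimension $2^{l+1}$. Note that $MH^{-1/\gamma}\asymp\Delta^{-2}$.

Merge $V_0$ and those of these blocks with $2^l>H$ into one subspace. Since $\gamma<1$, its dimension is at most a constant times

$$\log n+M\sum_{2^l>H}2^{l(1-1/\gamma)}\lesssim H\Delta^{-2}.$$

If $n^2\Delta^4/H\to\infty$, Lemma 2 with $u=1$ detects energy $\Delta/4$ in this subspace.

*Step 2. Detection in the small blocks.* If that energy is below $\Delta/4$, the remaining blocks, which have $2^l\le H$, carry at least $\Delta/2$. By Proposition 1, at most $k=\lceil4C_0^2/\Delta\rceil$ of them carry at least $\Delta/4$. Fix an integer $u>1/\gamma$. Summing over the small blocks, convexity and a geometric series give

$$\sum_v\eta_v^u\ge k\Big(\frac{\Delta}{4k}\Big)^u\gtrsim\Delta^{2u-1},
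\qquad
\sum_vD_v^u\lesssim M\sum_{2^l\le H}2^{l(u-1/\gamma)}\lesssim H^u\Delta^{-2}.$$

Apply Lemma 2 with $\Lambda^u\asymp\Delta^{2u-1}$. Its conditions hold because

$$\frac{(n\Lambda)^{2u}}{\sum_vD_v^u}\gtrsim\Big(\frac{n^2\Delta^4}{H}\Big)^u\to\infty,
\qquad\Lambda\gtrsim\Delta^2\gg\frac{\sqrt H}{n}\gg\delta_n^2 .$$

Rejecting when either test rejects proves the upper bound.

*Step 3. Bounded building blocks.* Choose $l$ with $H/2<2^l\le H$, and put $L=2^{l-1}$. Let $\mathsf F_L(t)=\sum_{|j|<L}(1-|j|/L)e^{2\pi\mathrm ijt}\ge0$ be the Fejér kernel. Define

$$\psi_a(t)=L^{-1}\mathsf F_L(t-a/L)\cos(2\pi Lt),\qquad a\in[L].$$

The frequencies of $\psi_a$ have absolute values in $[1,2^l]$. Since $\sum_a\mathsf F_L(t-a/L)=L$, we have $\sum_a|\psi_a|\le1$.

For $y\in\mathbb R^L$, put $\hat y_j=L^{-1}\sum_ay_ae^{-2\pi\mathrm ija/L}$. This sequence is $L$-periodic, so Parseval's identity gives

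$$\Big\|\sum_ay_a\psi_a\Big\|^2=\frac12\sum_{j=0}^{L-1}\Big\{\Big(1-\frac jL\Big)^2+\Big(\frac jL\Big)^2\Big\}|\hat y_j|^2,
\qquad\sum_{j=0}^{L-1}|\hat y_j|^2=\frac{\|y\|_2^2}{L}.$$

Hence the Gram matrix $\Gamma$ of the $\psi_a$ has its eigenvalues in $[1/(4L),1/(2L)]$.

*Step 4. The prior.* Now let $k=\lfloor c/\Delta\rfloor$, and let $S$ be a $(k,k)$-support, so that $\mu=1$. Set

$$f(x)=\Big(\frac{8\Delta}k\Big)^{1/2}\sum_{j\in S}\sum_{a=1}^L\zeta_{j,a}\,\psi_a(b_{(j,l)}x).$$

Different blocks are orthogonal, so $2\Delta\le\|f\|^2\le4\Delta$. Also $\|f\|_\infty\le\sqrt{8k\Delta}\le\sqrt{8c}$. The blocks used have weight at most $k^2H^{1/\gamma}\le c^2\Delta^{-\beta}$, so (2.1) gives $\|\mathcal L^{-r}f\|^2\lesssim c^{2/\beta}$. The prior is admissible.

With $\vartheta=8n\Delta/(k\tau^2)$,

$$n\langle f,f'\rangle/\tau^2=\vartheta\sum_{j\in S\cap S'}\zeta_j^\top\Gamma\zeta_j' .$$

Average over $\zeta$, using $\cosh y\le e^{y^2/2}$ and $\|\Gamma\zeta_j'\|_2^2\le1/(4L)$. This gives $\mathcal E\le\mathbb Ee^{tW}$ with $t=\vartheta^2/(8L)\asymp n^2\Delta^4/H$. If $t\to0$, then (B.5) and Lemma 4 prove the lower bound. $\square$

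### B.2 Proof of Theorem 2

*Step 1. The universal lower bound.* We use a sparse prior like that of SLZ, now with the laws $Q_f$. Put $p=\lfloor c\Delta^{-\beta}\rfloor$, $k=\lfloor c/\Delta\rfloor$ and $R=\lfloor p/k\rfloor$. For a $(k,R)$-support $S$, let

$$f=(2\Delta/k)^{1/2}\sum_{j\in S}\zeta_j\phi_j .$$

Then $\|f\|^2=2\Delta$, $\|f\|_\infty\lesssim\sqrt c$ and $\|\mathcal L^{-r}f\|^2\lesssim\Delta p^{1/\beta}\le c^{1/\beta}$. The prior is admissible.

Since $\langle f,f'\rangle\le2\Delta W/k$, (B.5) gives $\mathcal E\le\exp(\mu e^{Cn\Delta^2})$. Here $\mu\asymp\Delta^{\beta-2}$ decays as a power of $n$. If $n\Delta^2=o(\log n)$, then $\mathcal E\le1+o(1)$ and Lemma 4 applies.

*Step 2. An upper bound for $K_q^{\rm int}$.* We treat all $q\ge1$ with $\beta>q+1$, for later use. Let $p=\lceil M^{1/q}\rceil$ and $k=\lceil8qC_0^2/\Delta\rceil$, so that $k\le p$ for large $n$. For each $l$, let $S_l$ contain the $k$ indices $j\in[p]$ with the largest $\eta_{l,j}$. By Proposition 1, the energy in $[p]^q$ outside $S_1\times\dots\times S_q$ is at most $qC_0^2/k\le\Delta/8$. Thus (B.1) gives

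$$\|\Pi_{V_0}f\|^2+\sum_{\mathbf j\in S_1\times\dots\times S_q}|a_{\mathbf j}|^2\ge\tfrac34\Delta. \tag{B.6}$$

Scan the subspaces spanned by $V_0$ and the frequencies in a product of $k$-subsets of $[p]$. There are at most $p^{qk}$ of them. Lemma 3, with $D\asymp\Delta^{-q}$ and $x\asymp\Delta^{-1}\log n$, detects $H_1(\Delta)$ if

$$n\Delta\gg\Delta^{-(q+1)/2}\sqrt{\log n}+\Delta^{-1}\log n. \tag{B.7}$$

For $q=1$ this says $n\Delta^2\gg\log n$, which completes part (i).

*Step 3. Kernels with polynomial covering numbers.* The upper bound is (B.2). For the lower bound, let $p=\lfloor c\Delta^{-\beta}\rfloor$ and $f=(2\Delta/p)^{1/2}\sum_{j\le p}\zeta_j\phi_j$. The first two conditions in (B.3) hold as in Step 1.

Take the representatives of the $\phi_j$ in the reproducing kernel space, and restrict $x$ to a set of full measure on which they are uniformly bounded. Then $\|f\|_K\lesssim\sqrt\Delta\,p^{1/(2s)}$. The corresponding functions $K(x,\cdot)$ contain a $p^{-1/(2s)}$-net whose size is polynomial in $p$. Hoeffding's inequality on the net and the reproducing property give $\|f\|_\infty=O_p(\sqrt{\Delta\log p})=o_p(1)$. So the prior is admissible.

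Finally, $\mathcal E\le\exp\{2n^2\Delta^2/(\tau^4p)\}$, which tends to one if $n^2\Delta^{2+\beta}\to0$. Apply Lemma 4. $\square$

### B.3 Proof of Theorem 3

The upper bound is (B.2) when $\beta\le q+1$, and (B.7) when $\beta>q+1$. For the lower bound, note that in both cases $\Delta=o(\rho_n)$ implies

$$n^2\Delta^{2+\beta}\to0,\qquad n^2\Delta^{q+3}=o(\log n). \tag{B.8}$$

*Step 1. The prior.* Put $p=\lfloor c\Delta^{-\beta/q}\rfloor$, $k=\min(p,\lfloor c/\Delta\rfloor)$ and $R=\lfloor p/k\rfloor$. For a $(k,R)$-support $S$, set

$$f(x)=\Big(\frac{2\Delta}{k^q}\Big)^{1/2}\sum_{\mathbf j\in S^q}\zeta_{\mathbf j}\sqrt2\cos(2\pi\nu_{\mathbf j}x). \tag{B.9}$$

Then $\|f\|^2=2\Delta$ and $\|\mathcal L^{-r}f\|^2\le2\Delta(3p^q)^{1/\beta}\lesssim c^{q/\beta}$.

For the supremum norm we use the Kahane–Salem–Zygmund argument (Kahane, 1985). Split each variable into its real and imaginary parts. By multilinearity, the supremum of $|\sum_{\mathbf j\in S^q}\zeta_{\mathbf j}z_{1,j_1}\cdots z_{q,j_q}|$ is at most $2^q$ times its maximum over the $2^{qk}$ real sign patterns. By Hoeffding's inequality, this maximum exceeds $\sqrt{2q}\,k^{(q+1)/2}$ with probability at most $2\cdot2^{qk}e^{-qk}\to0$. Outside that event, $\|f\|_\infty\lesssim\sqrt{k\Delta}\le\sqrt c$. The prior is admissible.

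*Step 2. Reduction to the overlap.* Given $S$ and $S'$, the variable $n\langle f,f'\rangle/\tau^2$ is $\sqrt{2t}$ times a sum of $W^q$ independent signs, where

$$t=\frac{2n^2\Delta^2}{\tau^4k^{2q}},\qquad t\mu^q\asymp\frac{n^2\Delta^2}{p^q}\asymp n^2\Delta^{2+\beta}. \tag{B.10}$$

Therefore $\mathcal E\le\mathbb Ee^{tW^q}$. If $\beta\le q$, then $R=1$ and $W=\mu$, so this bound tends to one by (B.8).

*Step 3. Large overlaps.* Suppose that $\beta>q$, so that $k\asymp1/\Delta$. Put $\bar\mu=\max(\mu,1)$. Then $k/\bar\mu=\min(R,k)$ grows as a power of $n$. By (B.8),

$$tk^{q-1}\asymp n^2\Delta^{q+3}=o(\log n).$$

As $q\ge2$, this gives $t\to0$. Together with (B.10), it yields $t\bar\mu^q\to0$.

Fix $L\ge e^2$. The event $W\le L\bar\mu$ contributes at most $1+o(1)$ to $\mathbb Ee^{tW^q}$. On $[L\bar\mu,k]$, consider the convex function

$$j\longmapsto tj^{q-1}-\tfrac12\log\{j/(e\bar\mu)\}.$$

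For large $n$ it is negative at both endpoints, and hence throughout the interval. Since $\mathbb P(W=j)\le(e\bar\mu/j)^j$, for $j$ in this interval we obtain

$$e^{tj^q}\,\mathbb P(W=j)\le(e\bar\mu/j)^{j/2}\le e^{-j/2}.$$

These terms sum to at most $3e^{-L/2}$. Letting $L\to\infty$ gives $\mathcal E\le1+o(1)$, and Lemma 4 applies. $\square$

### B.4 Proof of Theorem 4

*Part (i).* Take $\theta_0=0$, the null law $Q_0$, and the prior (B.9) conditioned on (B.3). The proof that this event has probability tending to one used only $\Delta\to0$. Every draw has mean zero, so $Q_f\in H_1(\Delta)$ without any correction.

The likelihood ratio of the mixture is

$$\sum_{I\subset[n]}\mathbb E_f\prod_{i\in I}\frac{\varepsilon_if(X_i)}\tau .$$

Under the null, the summands are orthogonal. Those with $|I|>D_n$ are also orthogonal to every statistic of order at most $D_n$. By the Cauchy–Schwarz inequality,

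$$|\mathbb E_1T-\mathbb E_0T|^2\le\operatorname{Var}_0T\,\sum_{1\le j\le D_n}\binom nj\tau^{-2j}\,\mathbb E\langle f,f'\rangle^j .$$

The conditioned prior is symmetric, so the odd terms vanish. Each even term is at most $1+o(1)$ times its unconditioned value. Even moments of a sum of signs are bounded by the corresponding Gaussian moments. With $t$ as in (B.10), the unconditioned term $j=2i$ is thus at most $t^i\,\mathbb EW^{qi}/i!$.

A binomial variable satisfies $\mathbb EW^a\le\mu\,\mathbb E(W+1)^{a-1}$ for integers $a\ge1$. Minkowski's inequality and induction give $\mathbb EW^a\le(\mu+a)^a$. The sum is therefore at most

$$\{1+o(1)\}\big[\exp\{t(\mu+qD_n)^q\}-1\big].$$

It tends to zero, because $t\mu^q\asymp n^2\Delta^{2+\beta}\to0$ and $tD_n^q\asymp n^2\Delta^{2q+2}D_n^q\to0$.

*Part (ii).* The sample mean satisfies Assumption 3, and we may assume that $\Delta$ decays as a power of $n$. By (B.6), $V_0$ together with some single frequency in $[p]^q$ carries energy at least $3\Delta/(4k^q)\asymp\Delta^{q+1}$. Here $p$ and $k$ are as in Step 2 of Appendix B.2. Scan these $p^q$ subspaces. Their number is polynomial in $n$, and their dimensions are $O(\log n)$. Lemma 3 applies when $n\Delta^{q+1}\gg\log n$. $\square$

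## Appendix C. Additional Proofs

### C.1 Proof of Proposition 1

*Step 1. From one variable to many.* Let $F$ be the real part of a finite linear combination of the $\chi_i$. View it as a function of $t=(t_v)$, where $z_v=e^{2\pi\mathrm it_v}$. We claim that

$$\sup_t|F(t)|\le2\sup_x|F(b_1x,b_2x,\dots)|. \tag{C.1}$$

Given $t$, choose $y_v\in[0,1)$ recursively so that $b_v\sum_{w\le v}y_w/b_w\equiv t_v\pmod1$. Put $x=\sum_wy_w/b_w$. Modulo one, the distance from $b_vx$ to $t_v$ is at most $2b_v/b_{v+1}=2^{-v-4}/\kappa_v$. Bernstein's inequality gives $|\partial F/\partial t_v|\le2\pi\kappa_v\sup|F|$. Hence

$$|F(t)-F(b_1x,b_2x,\dots)|\le\frac\pi8\sup|F|,$$

which proves (C.1).

*Step 2. Removing the other frequencies.* Let $f\in\mathcal F_{r,B}$, and let $f_0$ be its component at frequency zero and at the frequencies $\omega(2^j)$, $j\ge0$. By (2.1), $|\hat f(0)|\le1$ and $|\hat f(\omega(2^j))|\le2^{-j/(2\beta)}$. So $\|f_0\|_\infty\lesssim1$, and hence $\|f-f_0\|_\infty\lesssim1$.

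The Fejér means of $f-f_0$ obey the same bound. By (C.1), the polynomials

$$P=\sum_i(1-\nu_i/L)_+\,a_i\chi_i$$

satisfy $\sup|\operatorname{Re}P|\lesssim1$, uniformly in $L$ and $f$. It suffices to prove (i) and (ii) for the coefficients of $P$ and then let $L\to\infty$.

*Step 3. The additive kernel.* Here $\operatorname{Re}P=\sum_vF_v(z_v)$, and each $F_v$ has mean zero on the circle. The variables can be chosen separately, so

$$2\sup|\operatorname{Re}P|\ge\sum_v(\max F_v-\min F_v)\ge\sum_v\|F_v\|_{L^2}.$$

Parseval's identity gives (i).

*Step 4. The interaction kernel.* This is the mixed-norm argument of Littlewood (1930) and Bohnenblust and Hille (1931). Rotating all variables $z_{1,j}$ by a common phase shows that $\sup|P|=\sup|\operatorname{Re}P|$.

Write $P=\sum_jz_{l,j}P_j$, where each $P_j$ is multilinear in the other $q-1$ groups of variables. Maximize over the $z_{l,j}$, and average over independent uniform values of the others. This gives

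$$\sup|P|\ge\sum_j\mathbb E|P_j|\ge2^{-(q-1)/2}\sum_j(\mathbb E|P_j|^2)^{1/2}.$$

The last step follows from Hölder's inequality and the multilinear Khintchine bound $\mathbb E|P_j|^4\le2^{q-1}(\mathbb E|P_j|^2)^2$. Parseval's identity gives (ii).

Finally, each term outside the $k$ largest has square root at most $C_0/k$. These terms therefore sum to at most $C_0^2/k$. $\square$

### C.2 Proof of Proposition 2

Put $p=\lfloor c\Delta^{-\beta}\rfloor$, so that $n\Delta/\sqrt p\to0$. For $j\in[p]$, choose a unit vector $\varphi_j\in\operatorname{span}(\phi_{2j-1},\phi_{2j})$ with mean zero. These functions are orthonormal and uniformly bounded.

Let $f=\sqrt\Delta\,\varphi_J$, with $J$ uniform on $[p]$. Let the $e_i$ be uniform on $\{-\tau,\tau\}$ and independent of everything else. We compare the null responses $e_i$ with the responses $e_i+f(X_i)$. For large $n$ and every value of $J$, the latter have a law in $H_1(\Delta)$.

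Regard $A$ as an integral operator on $L^2(P_X)$, with Hilbert–Schmidt norm $|A|$. Bessel's inequality gives $\mathbb E_J\|Af\|^2\le\Delta|A|^2/p$. For bounded functions $u,v$ of $(X,e)$, write $u^\circ=\mathbb E(u\mid X)$ and

$$U(u,v)=\frac1{n(n-1)}\sum_{i\ne j}A(X_i,X_j)u_iv_j .$$

Conditionally on $J$ and the auxiliary sample, Hoeffding's variance formula gives

$$\mathbb EU(u,v)^2\lesssim\langle u^\circ,Av^\circ\rangle^2+\frac{\|u\|_\infty^2\|Av^\circ\|^2+\|v\|_\infty^2\|Au^\circ\|^2}{n}+\frac{\|u\|_\infty^2\|v\|_\infty^2|A|^2}{n^2}.$$

Average over $J$, and use $e^\circ=0$, $\|f\|_\infty^2\lesssim\Delta\to0$ and $n\Delta/\sqrt p\to0$. We obtain

$$U(1,1)=O_p(|A|),\qquad U(1,e)=O_p(|A|/\sqrt n),\qquad U(1,f)=o_p(|A|/\sqrt n),$$

$$U(e,f)=o_p(|A|/n),\qquad U(f,f)=o_p(|A|/n).$$

The sample means satisfy $\bar e=O_p(n^{-1/2})$ and $\bar f=o_p(n^{-1/2})$. By bilinearity, the two values of $\hat\eta$ differ by

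$$2U(e-\bar e,\,f-\bar f)+U(f-\bar f,\,f-\bar f)=o_p(|A|/n).$$

In both samples, the squared residuals equal $\tau^2+o_p(1)$ uniformly in $i$. So the ratio of the two values of $\hat v$ tends to one in probability.

Under the stated tuning conditions, Theorem 1 and Lemmas 4 and 8 of SLZ give three facts for the null sample:

$$|A|^2=O_p(\lambda^{-s}),\qquad\hat v^{-2}=O_p(\lambda^{s}),\qquad n\hat\eta/(\sqrt2\,\hat v)\to N(0,1)\ \text{in law}.$$

The studentized statistic therefore has the same limit under the mixture over $J$. Its average acceptance probability tends to $1-\alpha$, which proves (3.1). $\square$
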